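\documentclass[reqno]{amsart}
\usepackage{amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ub}{\overline{u}}
\newcommand{\yb}{\overline{y}}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Sharp stability of sparse controls for the VCHE]{Sharp stability rates in the sparsity parameter for optimal control of the three-dimensional viscous Camassa--Holm equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast box-constrained sparse optimal controls of the viscous Camassa--Holm equations converge when the sparsity parameter $\kappa$ tends to zero. Suppose that a Tikhonov term is present and that the limit control is nonzero and satisfies a second-order sufficient condition. For the $L^1$ and $L^2_tL^1_x$ penalties the error is then exactly of order $\kappa$ in every $L^p$ norm. For the $L^1_xL^2_t$ penalty the best exponent valid for all such problems is $\min\{1,\frac58+\frac3{4p},\frac35+\frac6{5p}\}$. Without a Tikhonov term, and with zero in the interior of the box, the $L^1$ distance to any bang-bang control is at least of order $\kappa|\log\kappa|^{1/2}$, so Lipschitz stability fails. Under a growth condition, and when the penalty has a bounded subgradient at the limit control, we also prove an upper bound that is uniform in the Tikhonov parameter.
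\end{abstract}

\maketitle

\section{Introduction}

Fix a bounded domain $\Omega\subset\mathbb{R}^3$ of class $C^3$ and a time $T>0$, and put $Q=\Omega\times(0,T)$. For $\gamma\ge0$ and $\kappa\ge0$ we are interested in the problem
\[
(\mathbf{P}_\kappa)\qquad \min_{u\in U}\ \J(u)+\kappa j(u),\qquad
\J(u)=\int_0^T g(t,y_u(t))\,dt+\frac\gamma2\iint_Q|u|^2\,dxdt .
\]
The admissible set is
\[
U=\{u\in L^2(Q)^3:\ a_i\le u_i\le b_i\ \text{a.e.},\ i=1,2,3\},\qquad a_i\le0<b_i,
\]
and $j$ is one of the functionals
\[
j_1(u)=\|u\|_{L^1(Q)^3},\quad j_2(u)=\|u\|_{L^2(0,T;L^1(\Omega)^3)},\quad j_3(u)=\|u\|_{L^1(\Omega;L^2(0,T)^3)} .
\]
The velocity $y=y_u$ solves the viscous Camassa--Holm equations (VCHE)
\begin{equation}\label{vche}
\begin{cases}
\partial_t My+\nu AMy-y\times(\nabla\times My)+\nabla p=u,\quad \nabla\cdot y=0&\text{in }Q,\\
y=Ay=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0 .
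\end{cases}
\end{equation}
Here $A$ is the Stokes operator, $M=I+\alpha^2A$, $\alpha,\nu>0$ and $y_0\in D(A)$. Throughout the paper, $g$ satisfies the smoothness assumption $(\mathbf{A})$ of Section 2.

For the analysis of \eqref{vche} we refer to \cite{BS,FHT}, and for an early study of its optimal control to \cite{VO}. Sparse control by means of an $L^1$ cost goes back to Stadler \cite{St}, and directional sparsity to \cite{HSW}. The three functionals above were compared for parabolic equations in \cite{CHW}. Dependence on the parameters was studied in \cite{WW} for linear elliptic equations. Nhu and Sang \cite{NS} obtained the rate $O(\kappa)$ for the $L^1$ cost and a semilinear elliptic equation. For $\gamma=0$, stability and regularization estimates are derived from growth conditions, or from a bound $Cs^\theta$ on the measure of the set where the adjoint state has modulus at most $s$; see \cite{CDJ,vD,PW,QW,WW}, and \cite{DJNS} for the Navier--Stokes equations.

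The closest work is that of Giang \cite{G}, who introduced $(\mathbf{P}_\kappa)$ with $\gamma>0$. By \cite[Theorem 6.3]{G}, a solution $\ub$ of $(\mathbf{P}_0)$ satisfying a second-order sufficient condition is approximated in $L^2(Q)^3$ by local solutions $u_\kappa$ of $(\mathbf{P}_\kappa)$, with error $O(\kappa)$ for $j_1,j_3$ and $O(\kappa^{2/3})$ for $j_2$. The case $\gamma=0$ is mentioned there as a possible extension. We improve this theorem in three respects.

First, let $\gamma>0$ and let $\ub\ne0$ satisfy the same second-order condition. We determine the rate in every $L^p$ norm, for all stationary points near $\ub$ (Theorems \ref{main} and \ref{sharp}). For $j_1$ and $j_2$ the error is bounded above and below by multiples of $\kappa$ for $1\le p\le\infty$. For $j_3$ the same is true when $p\le2$. When $p\ge2$ the error for $j_3$ is $O(\kappa^{\beta(p)})$, where
\begin{equation}\label{beta}
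\beta(p)=\begin{cases}\dfrac58+\dfrac3{4p},&2\le p\le18,\\[2mm] \dfrac35+\dfrac6{5p},&18\le p\le\infty,\end{cases}
\end{equation}
and a single example shows that none of these exponents can be increased. Thus a true loss of the Lipschitz rate occurs for $j_3$ and not for $j_2$. The upper bounds for $j_1,j_2$ follow by standard arguments once the adjoint state is under control. The main new points here are the lower bounds and the exponents \eqref{beta}.

Second, we prove an estimate for all $\gamma\ge0$ with explicit dependence on $\gamma$ (Theorem \ref{uniform}). It requires a growth condition modelled on \cite{CDJ} and a bounded subgradient of $j$ at $\ub$. The latter is automatic for $j_1$ and $j_2$. For $\gamma=0$ the estimate gives H\"older stability under the measure bound mentioned above.

Third, we show that for $\gamma=0$ and $a_i<0<b_i$ a bang-bang control is \emph{never} Lipschitz stable in $L^1$: the error is at least $c\kappa|\log\kappa|^{1/2}$, for every domain, every $g$ and all three functionals (Theorem \ref{lower}). The cause is a geometric property of divergence-free fields that vanish on the boundary (Lemma \ref{nodal}). It also shows that the measure bound with $\theta=1$ never holds for this problem.

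Section 2 contains the estimates for the state and adjoint equations. Sections 3 and 4 treat the first- and second-order conditions. Stability for fixed $\gamma>0$ is the subject of Section 5, and small or vanishing $\gamma$ is considered in Section 6.

\section{Preliminaries}

\subsection{Function spaces and estimates for the nonlinear term}
Let $H$ and $V$ be the closures of the divergence-free fields of $C_0^\infty(\Omega)^3$ in $L^2(\Omega)^3$ and $H_0^1(\Omega)^3$, and let $(\cdot,\cdot)$ be the $L^2(\Omega)^3$ product. We write $V_s=D(A^{s/2})$ and $|y|_s=\|A^{s/2}y\|_{L^2(\Omega)}$, so that $V_1=V$. For $s=1,2,3$ the norm $|\cdot|_s$ is equivalent on $V_s$ to the $H^s$ norm \cite[Chapter I]{T}. We abbreviate $L^q(0,T;Y)$ to $L^q(Y)$ and set
\[
W=L^2(V_3)\cap H^1(0,T;V),\qquad X=V_2\cap W^{1,\infty}(\Omega)^3\cap W^{2,3}(\Omega)^3 .
\]
Then $V_3\hookrightarrow X$ and $W\hookrightarrow C([0,T];V_2)\hookrightarrow C(\overline Q)^3$, and the embedding $W\hookrightarrow L^2(V_2)$ is compact. The $L^p$ norm of a vector field is the $\ell^p$ norm of the $L^p$ norms of its components, and $\|\cdot\|_p$ is the norm of $L^p(Q)^3$. By the \emph{data} we mean $\Omega,T,\alpha,\nu,y_0,g,a_i,b_i$. They do not include $\gamma$ or $\kappa$.

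Put $[\varphi,y]=(\varphi\cdot\nabla)y-(y\cdot\nabla)\varphi$ and define a symmetric bilinear operator by
\[
\langle\B(y,z),\varphi\rangle=(Mz,[\varphi,y])+(My,[\varphi,z]),\qquad y,z\in V_2,\ \varphi\in V .
\]
After an integration by parts, the nonlinear term of \eqref{vche} becomes $\frac12\B(y,y)$.

\begin{lemma}\label{lemB}
For $y,z\in V_2$ we have
\begin{align}
|\langle\B(y,z),\varphi\rangle|&\le C|y|_2|z|_2|\varphi|_1,&&\varphi\in V,\label{B1}\\
|\langle\B(y,z),\varphi\rangle|&\le C|y|_2|z|_1|\varphi|_2,&&\varphi\in V_2,\label{B2}\\
|\langle\B(y,z),\varphi\rangle|&\le C|y|_1|z|_1\|\varphi\|_X,&&\varphi\in X.\label{B3}
\end{align}
\end{lemma}

\begin{proof}
The H\"older and Sobolev inequalities give $\|[\varphi,y]\|_{L^2}\le C|\varphi|_1|y|_2$, and the same bound with the two fields exchanged. This proves \eqref{B1}. If $\varphi,y\in V_2$, then $[\varphi,y]$ lies in $H_0^1(\Omega)^3$ with norm at most $C|\varphi|_2|y|_2$, and its divergence vanishes. Hence $[\varphi,y]\in V$ and $|(Mz,[\varphi,y])|\le C|z|_1|\varphi|_2|y|_2$, which gives \eqref{B2}. For the same reason,
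\[
(Az,[\varphi,z])=\sum_{l=1}^3\int_\Omega\partial_lz\cdot\big((\partial_l\varphi\cdot\nabla)z+(\varphi\cdot\nabla)\partial_lz-(\partial_lz\cdot\nabla)\varphi-(z\cdot\nabla)\partial_l\varphi\big)\,dx .
\]
The second term integrates to zero. The others are bounded by a multiple of $\|\nabla\varphi\|_{L^\infty}|z|_1^2+|z|_1\|z\|_{L^6}\|\nabla^2\varphi\|_{L^3}$. So \eqref{B3} holds for $y=z$, and the general case follows by polarization.
\end{proof}

\subsection{The linearized, adjoint and state equations}
For $w\in C([0,T];V_2)$, define $\B(w)^*$ by $\langle\B(w)^*\varphi,z\rangle=\langle\B(w,z),\varphi\rangle$ and consider
\begin{align}
Mz'+\nu AMz+\B(w,z)&=h,& z(0)&=0,\label{lin}\\
-M\varphi'+\nu AM\varphi+\B(w)^*\varphi&=f,&\varphi(T)&=0.\label{adj}
\end{align}

\begin{lemma}\label{lemlin}
The following statements hold, with constants that depend on $w$ only through a bound for $\|w\|_{L^\infty(V_2)}$.
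\begin{enumerate}
\item For $h,f\in L^2(V')$ there are unique solutions $z,\varphi\in W$, and
\[
\|z\|_W\le C\|h\|_{L^2(V')},\quad \|\varphi\|_W\le C\|f\|_{L^2(V')},\quad\int_0^T\langle f,z\rangle\,dt=\int_0^T\langle h,\varphi\rangle\,dt .
\]
\item If $h\in L^2(Q)^3$, then $\|z\|_{L^2(V)}\le C\|h\|_1$. If $h=\B(y_1,y_2)$ with $y_1,y_2\in W$, then $\|z\|_{L^2(V)}\le C\|y_1\|_{L^\infty(V)}\|y_2\|_{L^2(V)}$.
\item If $f\in L^\infty(V')$, then
\[
\|\varphi\|_{L^\infty(X)}+\|\varphi\|_{C^{3/4}([0,T];C(\overline\Omega)^3)}+\|\partial_t\varphi\|_6\le C\|f\|_{L^\infty(V')} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Apply $M^{-1}$, and reverse time in \eqref{adj}. By \eqref{B1} and \eqref{B2}, both equations take the form $z'+\nu Az+L(t)z=r$ with $r\in L^2(V)$ and $L(t):V_2\to V$ uniformly bounded. Testing with $A^2z$ gives
\[
\frac d{dt}|z|_2^2+\nu|z|_3^2\le C|z|_2^2+C|r|_1^2 .
\]
Existence, uniqueness and the bounds follow from the Galerkin method and Gronwall's lemma. The identity is obtained by integrating $\frac d{dt}(Mz,\varphi)$.

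(2) Use this identity with arbitrary $f\in L^2(V')$, together with the bound $\|\varphi\|_\infty+\|\varphi\|_{L^2(X)}\le C\|f\|_{L^2(V')}$ and \eqref{B3}.

(3) By (1) and \eqref{B2}, $r=M^{-1}(f-\B(w)^*\varphi)$ satisfies $\|r\|_{L^\infty(V)}\le C\|f\|_{L^\infty(V')}$, and
\[
\varphi(t)=\int_t^Te^{-\nu(s-t)A}r(s)\,ds .
\]
The Agmon and Gagliardo--Nirenberg inequalities give $\|\psi\|_{L^\infty}^2\le C|\psi|_1|\psi|_2$ and $\|\psi\|_X^2\le C|\psi|_2|\psi|_3$. By the spectral theorem,
\[
\tau^{3/4}\|e^{-\tau A}\psi\|_X+\tau^{1/4}\|e^{-\tau A}\psi\|_{L^\infty}+\tau^{5/4}\|Ae^{-\tau A}\psi\|_{L^\infty}\le C|\psi|_1,\qquad\tau>0 .
\]
The first term yields the bound in $L^\infty(X)$. The other two yield
\[
\|\varphi(t+\delta)-\varphi(t)\|_{L^\infty}\le C\|r\|_{L^\infty(V)}\int_0^\infty\min\{\tau^{-1/4},\delta\tau^{-5/4}\}\,d\tau\le C\delta^{3/4}\|r\|_{L^\infty(V)} .
\]
Finally, generators of analytic semigroups on Hilbert spaces have maximal $L^q$ regularity for $1<q<\infty$ \cite{dS}. Applied in $V$ with $q=6$, this bounds $\varphi'$ in $L^6(V)\hookrightarrow L^6(Q)^3$.
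\end{proof}

A solution of \eqref{vche} is a function $y\in W$ with $y(0)=y_0$ and
\[
My'+\nu AMy+\tfrac12\B(y,y)=u\quad\text{in }L^2(V') .
\]
This is \cite[Definition 2.1]{G}, with the solenoidal $H^s$ spaces there read as $V_s$, which encodes the boundary conditions. Since $[y,y]=0$, testing with $y$ bounds $y$ in $L^\infty(V)\cap L^2(V_2)$. Testing with $My$ and using \eqref{B1} gives
\[
\frac d{dt}|My|_0^2+\nu|My|_1^2\le C|y|_2^2\,|My|_0^2+C\|u(t)\|_{L^2}^2 .
\]
Hence the Galerkin method produces a solution $y_u$ for every $u\in L^2(Q)^3$, and $\sup_{u\in U}\|y_u\|_W<\infty$. The difference of two solutions solves \eqref{lin} with $w$ equal to their mean, so $y_u$ is unique. By Lemma \ref{lemlin}(1) and the implicit function theorem, $u\mapsto y_u$ is smooth from $L^2(Q)^3$ to $W$. By compactness, \eqref{B1} and uniqueness, $u_n\rightharpoonup u$ implies $y_{u_n}\to y_u$ in $L^2(V_2)$.

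\subsection{Assumptions on the objective functional}
Primes on $g$ denote derivatives with respect to $y$.
\begin{itemize}
\item[$(\mathbf{A})$] The function $g:[0,T]\times V\to\mathbb{R}$ is measurable in $t$ and of class $C^2$ in $y$, and $g(\cdot,0)\in L^1(0,T)$. On each bounded subset of $V_2$, and uniformly in $t$, the derivatives $g'$ and $g''$ are bounded and $g''(t,\cdot)$ is uniformly continuous for the norm of $V$.
\end{itemize}
Unlike \cite{G}, we do not require convexity. On the other hand, we make explicit a uniformity in $t$ for $g''$, which ensures that $\J$ is of class $C^2$. Examples are $\int_\Omega|y-y_d(t)|^q\,dx$ with $2\le q<6$ and $y_d$ bounded in $L^q(\Omega)^3$, and $|y-y_d(t)|_1^2$ with $y_d$ bounded in $V$.

The functional $F(u)=\int_0^Tg(t,y_u)\,dt$ is weakly sequentially continuous and of class $C^2$ on $L^2(Q)^3$. The \emph{adjoint state} $\lambda_u$ is the solution of \eqref{adj} with $w=y_u$ and $f=g'(t,y_u)$. It is bounded in $W$ and in the norms of Lemma \ref{lemlin}(3), uniformly for $u\in U$.

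Given $\ub\in U$ with state $\yb$ and adjoint state $\lb$, let $z_v$ solve \eqref{lin} with $w=\yb$ and $h=v$, and put
\[
Z(v)=\|z_v\|_{L^2(V)} .
\]
Differentiating the state equation and using Lemma \ref{lemlin}(1), we find
\begin{equation}\label{deriv}
\begin{aligned}
F'(\ub)v&=\int_0^T\langle g'(t,\yb),z_v\rangle\,dt=\iint_Q\lb\cdot v\,dxdt,\\
F''(\ub)v^2&=\int_0^T\big(g''(t,\yb)(z_v,z_v)-\langle\B(z_v,z_v),\lb\rangle\big)\,dt .
\end{aligned}
\end{equation}
Thus Lemma \ref{lemlin} and \eqref{B3} give constants $C,K$, depending only on the data, with
\begin{equation}\label{Zbounds}
Z(v)\le C\|v\|_1,\qquad|F'(\ub)v|\le CZ(v),\qquad|F''(\ub)v^2|\le KZ(v)^2 .
\end{equation}
The next lemma is the counterpart for the VCHE of the elliptic estimates in \cite[Lemmas 2.7 and 3.8]{CDJ}.

\begin{lemma}\label{lemdiff}
There are a constant $C$ and a nondecreasing function $\omega$ with $\omega(0+)=0$, depending only on the data, such that for $u,\ub\in U$, $v=u-\ub$ and $Z=Z(v)$,
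\begin{gather}
\|y_u-\yb\|_W\le C\|v\|_2,\qquad C^{-1}Z\le\|y_u-\yb\|_{L^2(V)}\le CZ,\label{dy}\\
\|\lambda_u-\lb\|_\infty\le CZ,\qquad\|\lambda_u-\lb\|_{L^\infty(X)}\le CZ^{1/2},\label{dl}\\
|(F'(u)-F'(\ub))v-F''(\ub)v^2|\le\omega(Z)Z^2 .\label{rem}
\end{gather}
\end{lemma}

\begin{proof}
Let $e=y_u-\yb$, $z=z_v$ and $\delta=\|e\|_{L^\infty(V)}\le C$. The function $e$ solves \eqref{lin} with $w=\yb+e/2$ and $h=v$, which gives the first bound. The difference $e-z$ solves \eqref{lin} both with $(w,h)=(\yb,-\frac12\B(e,e))$ and with $(w,h)=(\yb+e/2,-\frac12\B(e,z))$. By Lemma \ref{lemlin}(2),
\[
\|e-z\|_{L^2(V)}\le C\delta\min\{\|e\|_{L^2(V)},Z\} .
\]
This proves \eqref{dy}. Moreover $\delta^2\le2\|e\|_{L^2(V)}\|e'\|_{L^2(V)}\le CZ$.

The difference $\lambda_u-\lb$ solves \eqref{adj} with $w=\yb$ and
\[
f=g'(t,y_u)-g'(t,\yb)-\B(e)^*\lambda_u .
\]
By $(\mathbf{A})$ and \eqref{B3}, $\|f(t)\|_{V'}\le C|e(t)|_1$. Lemma \ref{lemlin} now gives $\|\lambda_u-\lb\|_W\le CZ$ and $\|\lambda_u-\lb\|_{L^\infty(X)}\le C\delta$, and hence \eqref{dl}. It also gives $(F'(u)-F'(\ub))v=\int_0^T\langle f,z\rangle\,dt$. So the expression in \eqref{rem} is the integral over $(0,T)$ of
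\begin{multline*}
\langle g'(t,y_u)-g'(t,\yb)-g''(t,\yb)e,z\rangle+g''(t,\yb)(e-z,z)\\
-\langle\B(e,z),\lambda_u-\lb\rangle-\langle\B(e-z,z),\lb\rangle .
\end{multline*}
By \eqref{B3}, this integral is at most $C(\omega_g(\delta)+\delta)Z^2$ in modulus, where $\omega_g$ is the modulus of continuity of $g''$ from $(\mathbf{A})$.
\end{proof}

\section{First-order optimality conditions}

\begin{definition}
A control $u\in U$ is a \emph{stationary point} of $(\mathbf{P}_\kappa)$ if there is $\zeta\in\partial j(u)$ such that
\begin{equation}\label{VI}
\iint_Q(\lambda_u+\gamma u+\kappa\zeta)\cdot(\hat u-u)\,dxdt\ge0\qquad\text{for all }\hat u\in U .
\end{equation}
\end{definition}
Since $j$ is convex and continuous, every local solution in the $L^2$ sense is stationary; see \cite{CHW,G}. The subgradients have the following well-known properties \cite{CHW}, which express equality in H\"older's inequality. Put
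\[
\sigma_u(t)=\frac{\|u(t)\|_{L^1(\Omega)^3}}{j_2(u)}\quad(u\ne0),\qquad n_u(x)=\|u(x,\cdot)\|_{L^2(0,T)^3}.
\]
\begin{itemize}
\item For $j_1$: $|\zeta_i|\le1$, and $\zeta_i=\sign u_i$ where $u_i\ne0$.
\item For $j_2$ and $u\ne0$: $|\zeta_i|\le\sigma_u$, and $\zeta_i=\sigma_u\sign u_i$ where $u_i\ne0$.
\item For $j_3$: $n_\zeta\le1$, and $\zeta=u/n_u$ where $n_u>0$.
\end{itemize}
We write $\Proj$ for the pointwise projection onto $\prod_i[a_i,b_i]$.

\begin{lemma}\label{lemfoc}
Let $\kappa>0$ and let $u,\zeta$ satisfy \eqref{VI}. The following statements hold almost everywhere.
\begin{enumerate}
\item We have $\zeta_iu_i\ge0$, and $|\lambda_{u,i}|\ge\gamma|u_i|+\kappa|\zeta_i|$ where $u_i\ne0$.
\item For each $\delta>0$ there is $c_\delta>0$, depending only on $\delta$ and the data, such that $|\zeta_i(x,t)|\ge c_\delta$ whenever $|u_i(x,t)|\ge\delta$ and $\|u(t)\|_{L^1(\Omega)^3}\ge\delta$.
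\item If $\gamma>0$, then $u=\Proj(-(\lambda_u+\kappa\zeta)/\gamma)$. If moreover $j=j_3$, then
\begin{equation}\label{shrink}
u(x,t)=\Proj\big(-\theta(x)\lambda_u(x,t)\big),\qquad\theta(x)=\frac{n_u(x)}{\gamma n_u(x)+\kappa}\in[0,1/\gamma] .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Inequality \eqref{VI} holds pointwise and componentwise. The admissible value $0$ gives $(\lambda_{u,i}+\gamma u_i+\kappa\zeta_i)u_i\le0$, and (1) follows. Statement (2) holds because $j_2(u)$ and $n_u$ are uniformly bounded on $U$. The first formula in (3) restates the pointwise inequality. Inserting $\zeta=u/n_u$ in that inequality gives \eqref{shrink} where $n_u>0$. Where $n_u=0$, both sides of \eqref{shrink} vanish.
\end{proof}

\section{Second-order conditions and existence of nearby solutions}

In this section $\ub$ is a stationary point of $(\mathbf{P}_0)$ and $\eta=\lb+\gamma\ub$. By \eqref{VI},
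\[
\J'(\ub)v=\sum_i\iint_Q|\eta_i||v_i|\,dxdt\qquad\text{for }v\in U-\ub .
\]
The hypothesis used in \cite[Section 6]{G} is the following.
\begin{itemize}
\item[$(\mathbf{SSC})$] There are $\tau,\mu_0>0$ such that $\J''(\ub)v^2\ge\mu_0\|v\|_2^2$ whenever $\J'(\ub)v\le\tau\|v\|_2$, $v_i\ge0$ on $\{\ub_i=a_i\}$ and $v_i\le0$ on $\{\ub_i=b_i\}$.
\end{itemize}
We work with a condition that remains meaningful for $\gamma=0$. It is an adaptation of \cite[Assumption 3.4]{CDJ}.
\begin{itemize}
\item[$(\mathbf{G})$] There are $\mu,\rho_0>0$ such that $D(v):=\J'(\ub)v+\J''(\ub)v^2\ge\mu Z(v)^2$ for all $v\in U-\ub$ with $Z(v)\le\rho_0$.
\end{itemize}

\begin{lemma}\label{SSCG}
If $\gamma>0$, then $(\mathbf{SSC})$ implies $(\mathbf{G})$.
\end{lemma}

\begin{proof}
Let $v\in U-\ub$ and $r=\tau/(\|\J''(\ub)\|+\mu_0)$. Suppose first that $\|v\|_2\le r$. Either $(\mathbf{SSC})$ applies to $v$, or $D(v)\ge\tau\|v\|_2-\|\J''(\ub)\|\|v\|_2^2$. In both cases $D(v)\ge\mu_0\|v\|_2^2\ge cZ(v)^2$. If $\|v\|_2>r$, then \eqref{Zbounds} gives $D(v)\ge\gamma r^2-KZ(v)^2$, which is at least $Z(v)^2$ when $Z(v)$ is small.
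\end{proof}

\begin{theorem}\label{growth}
Let $\gamma\ge0$ and assume $(\mathbf{G})$. Put
\[
E(v)=\J'(\ub)v+\gamma\|v\|_2^2+Z(v)^2 .
\]
There are $\rho,\Lambda,\kappa_0>0$, depending only on the data, $\mu$ and $\rho_0$, such that the set $\N=\{u\in U:Z(u-\ub)\le\rho\}$ has the following properties.
\begin{enumerate}
\item For $u\in\N$ we have $E(u-\ub)\le2\Lambda(\J(u)-\J(\ub))$.
\item For $0<\kappa<\kappa_0$ the set $\N$ contains a local solution of $(\mathbf{P}_\kappa)$.
\item Every stationary point $u\in\N$ of $(\mathbf{P}_\kappa)$ satisfies
\begin{equation}\label{basic}
E(u-\ub)\le\Lambda\kappa\big(j(\ub)-j(u)\big) .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\rho\le\rho_0$ with $\omega(\rho)\le\mu/2$, and let $u=\ub+v\in\N$. By \eqref{rem} and $(\mathbf{G})$, we have $\J'(u)v\ge D(v)-\frac\mu2Z(v)^2\ge\frac12D(v)$. By \eqref{Zbounds}, $E(v)\le D(v)+(K+1)Z(v)^2$. Therefore
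\begin{equation}\label{mono}
E(v)\le\Lambda\J'(u)v,\qquad\Lambda=2+2(K+1)/\mu .
\end{equation}
The set $\N$ is convex, and $E(sv)\ge s^2E(v)$ for $0<s\le1$. So $sE(v)\le\Lambda\J'(\ub+sv)v$, and integration in $s$ gives (1).

The weakly lower semicontinuous functional $\J+\kappa j$ attains its minimum over the weakly compact set $\N$ at some $u$. By (1), $Z(u-\ub)^2\le2\Lambda\kappa j(\ub)<\rho^2$ for small $\kappa$. Then $\N$ is an $L^2$ neighbourhood of $u$ in $U$, which proves (2).

Finally, \eqref{VI} with $\hat u=\ub$ and the subgradient inequality give $\J'(u)v\le\kappa(j(\ub)-j(u))$. Together with \eqref{mono}, this proves (3).
\end{proof}

The operator $v\mapsto z_v$ is compact from $L^2(Q)^3$ to $L^2(V)$. Hence every sequence in $U$ that converges to $\ub$, even weakly, eventually lies in $\N$. In particular, the results below apply to the local solutions considered in \cite[Theorem 6.3]{G}.

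\section{Stability for a positive Tikhonov parameter}

In this section the constants may depend on $\gamma$ and $\ub$. They do not depend on $\kappa$ or on the choice of the stationary point. We write $\|v\|_*=\|n_v\|_{L^\infty(\Omega)}$ for the norm of $L^\infty(\Omega;L^2(0,T)^3)$.

\begin{theorem}\label{main}
Let $\gamma>0$ and let $\ub$ be a stationary point of $(\mathbf{P}_0)$ satisfying $(\mathbf{SSC})$ or $(\mathbf{G})$. Let $u_\kappa\in\N$ be any stationary point of $(\mathbf{P}_\kappa)$, with state $y_\kappa$. If $\ub=0$, then $u_\kappa=0$. If $\ub\ne0$, there are $c,C>0$ such that the following statements hold for all small $\kappa>0$.
\begin{enumerate}
\item For $j_1$, $j_2$ and $j_3$, each of the quantities
\[
\|u_\kappa-\ub\|_p\ \ (1\le p\le2),\qquad\|u_\kappa-\ub\|_*,\qquad\|y_\kappa-\yb\|_{L^2(V)},\qquad\|y_\kappa-\yb\|_W
\]
lies between $c\kappa$ and $C\kappa$.
\item For $j_1$ and $j_2$, we have $c\kappa\le\|u_\kappa-\ub\|_p\le C\kappa$ for $1\le p\le\infty$.
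\item For $j_3$, we have $\|u_\kappa-\ub\|_p\le C\kappa^{\beta(p)}$ for $2\le p\le\infty$, with $\beta$ given by \eqref{beta}.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $v=u_\kappa-\ub$, $Z=Z(v)$ and $\lambda_\kappa=\lambda_{u_\kappa}$, and let $\zeta$ be the subgradient in \eqref{VI}. If $\ub=0$, then \eqref{basic} gives $v=0$. From now on let $\ub\ne0$.

\textbf{Step 1: Lipschitz bounds.} By \eqref{basic} and the triangle inequality,
\[
\gamma\|v\|_2^2\le\Lambda\kappa j(v)\le C\kappa\|v\|_2 .
\]
Put $\tilde u=\Proj(-\lambda_\kappa/\gamma)$, and recall that $\ub=\Proj(-\lb/\gamma)$. Lemmas \ref{lemdiff} and \ref{lemfoc} give $\|y_\kappa-\yb\|_W\le C\kappa$ and
\begin{equation}\label{tilde}
\|\lambda_\kappa-\lb\|_\infty+\|\tilde u-\ub\|_\infty\le CZ\le C\kappa,\qquad|u_{\kappa,i}-\tilde u_i|\le\frac\kappa\gamma|\zeta_i| .
\end{equation}
For $j_1$ we have $|\zeta_i|\le1$. For $j_2$ and small $\kappa$ we have $j_2(u_\kappa)\ge j_2(\ub)/2>0$, so $|\zeta_i|\le C$. In these two cases $\|v\|_\infty\le C\kappa$. For $j_3$ we have $\|\zeta\|_*\le1$. Thus $\|v\|_*\le C\kappa$ in all three cases.

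\textbf{Step 2: H\"older bounds for $j_3$.} For a function $f$ on $[0,T]$ and $0<s\le1$, averaging over intervals of length $\delta\le T$ gives $\|f\|_{L^\infty}\le\delta^{-1/2}\|f\|_{L^2}+\delta^s\|f\|_{C^s}$. Optimizing in $\delta$, we get
\[
\|f\|_{L^\infty}\le C\|f\|_{L^2}^{2s/(2s+1)}\|f\|_{C^s}^{1/(2s+1)} .
\]
We use this with $s=3/4$ and with $s=5/6$. Since $W^{1,6}(0,T)\hookrightarrow C^{5/6}[0,T]$ and $\|f\|_{L^{18}}\le\|f\|_{L^2}^{1/9}\|f\|_{L^\infty}^{8/9}$, we obtain
\begin{equation}\label{GN}
\|f\|_{L^\infty}\le C\|f\|_{L^2}^{3/5}\|f\|_{C^{3/4}}^{2/5},\qquad\|f\|_{L^{18}}\le C\|f\|_{L^2}^{2/3}\|f\|_{W^{1,6}}^{1/3} .
\end{equation}
The factor $\theta(x)\le1/\gamma$ in \eqref{shrink} does not depend on time, and $\Proj$ is nonexpansive and fixes $0$. Hence, for a.e.\ $x$ and for $Y=C^{3/4}[0,T]$ or $Y=W^{1,6}(0,T)$,
\[
\|v(x,\cdot)\|_Y\le C\big(\|\lambda_\kappa(x,\cdot)\|_Y+\|\lb(x,\cdot)\|_Y\big) .
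\]
By Lemma \ref{lemlin}(3), the right-hand side is bounded in $L^\infty(\Omega)$ in the first case and in $L^6(\Omega)$ in the second. Apply \eqref{GN} to $v(x,\cdot)$ and use $\|v\|_*\le C\kappa$. This gives
\[
\|v\|_\infty\le C\kappa^{3/5},\qquad\|v\|_{18}^{18}\le C\kappa^{12}\int_\Omega\|v(x,\cdot)\|_{W^{1,6}}^6\,dx\le C\kappa^{12} .
\]
So (3) holds for $p=2,18,\infty$, where $\beta=1,\frac23,\frac35$. Between these values $\beta$ is affine in $1/p$, and H\"older's inequality gives (3) for all $p$.

\textbf{Step 3: lower bounds.} By \eqref{Zbounds} and \eqref{dy}, it suffices to prove that $Z\ge c\kappa$. Lemma \ref{lemfoc}(1) and (3) show that $u_{\kappa,i}$ lies between $0$ and $\tilde u_i$. Since $\lambda_{\kappa,i}\tilde u_i\le0$, we have
\begin{equation}\label{signs}
\lambda_{\kappa,i}(u_{\kappa,i}-\tilde u_i)\ge0\quad\text{a.e. in }Q,\qquad i=1,2,3 .
\end{equation}
The control $\ub$ is continuous, is not identically zero, and vanishes at $t=T$. So there are an index $i$ and an open cylinder $O=B\times I\subset Q$ on which $\ub_i$ takes values in a compact subinterval of $(0,b_i)$ or of $(a_i,0)$. By Steps 1 and 2, $u_\kappa$ and $\tilde u$ converge uniformly to $\ub$. For small $\kappa$, the values of $u_{\kappa,i}$ and $\tilde u_i$ on $O$ therefore lie in a fixed, slightly larger subinterval of the same kind. Both projections are inactive there, so that
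\[
\lambda_{\kappa,i}(u_{\kappa,i}-\tilde u_i)=(-\gamma\tilde u_i)\Big(-\frac\kappa\gamma\zeta_i\Big)=\kappa\tilde u_i\zeta_i\ge c\kappa\quad\text{on }O
\]
by Lemma \ref{lemfoc}(2). With \eqref{signs}, \eqref{Zbounds} and \eqref{tilde}, we conclude that
\begin{align*}
c\kappa|O|&\le\iint_Q\lambda_\kappa\cdot(u_\kappa-\tilde u)\,dxdt\\
&=F'(\ub)v+\iint_Q\big((\lambda_\kappa-\lb)\cdot v+\lambda_\kappa\cdot(\ub-\tilde u)\big)\,dxdt\le CZ .\qedhere
\end{align*}
\end{proof}

The next theorem shows that the exponents in (3) are optimal within the class $(\mathbf{A})$. Its functional $g$ is quadratic and strictly convex, so it also meets the assumptions of \cite{G}.

\begin{theorem}\label{sharp}
Let $\Omega,T,\alpha,\nu,y_0,a_i,b_i$ and $\gamma>0$ be arbitrary, and let $j=j_3$. There are $y_d\in L^\infty(V)$ and, for $g(t,y)=\frac12|y-y_d(t)|_1^2$, a stationary point $\ub\ne0$ of $(\mathbf{P}_0)$ satisfying $(\mathbf{SSC})$, such that
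\[
\|u_\kappa-\ub\|_p\ge c\,\kappa^{\beta(p)}|\log\kappa|^{-3/p},\qquad2\le p\le\infty,
\]
for all small $\kappa$ and all stationary points $u_\kappa\in\N$ of $(\mathbf{P}_\kappa)$.
\end{theorem}

For the proof we need a way to prescribe the adjoint state.

\begin{lemma}\label{inverse}
There is $\varepsilon_0>0$, depending only on $\Omega$ and $\alpha$, with the following property. Let $\lb\in L^\infty(V_3)\cap W^{1,\infty}(0,T;V)$ satisfy $\lb(T)=0$ and $\|\lb\|_{L^\infty(V_3)}\le\varepsilon_0$. Let $\gamma\ge0$, and let $\ub\in U$ satisfy $\iint_Q(\lb+\gamma\ub)\cdot(u-\ub)\,dxdt\ge0$ for all $u\in U$. Then there is $y_d\in L^\infty(V)$ such that, for $g=\frac12|y-y_d(t)|_1^2$, the control $\ub$ has adjoint state $\lb$ and satisfies $(\mathbf{G})$. If $\gamma>0$, it also satisfies $(\mathbf{SSC})$.
\end{lemma}

\begin{proof}
Put $\yb=y_{\ub}$. By \eqref{B2}, $f=-M\lb'+\nu AM\lb+\B(\yb)^*\lb$ belongs to $L^\infty(V')$. For $y_d=\yb-A^{-1}f$ we have $g'(t,\yb)=f$, so $\lb$ is the adjoint state. By \eqref{deriv} and \eqref{B3},
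\[
\J''(\ub)v^2\ge\gamma\|v\|_2^2+(1-C\varepsilon_0)Z(v)^2\qquad\text{for all }v\in L^2(Q)^3 .
\]
It remains to take $\varepsilon_0=1/(2C)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $\psi$ be a smooth divergence-free field, compactly supported in the unit ball, with $\psi=e_1$ on $\{|x|\le1/2\}$. It can be obtained by cutting off a vector potential of $e_1$. Let $\chi\in C_0^\infty(0,1)$ satisfy $\chi\ge0$ and $\max\chi=1$.

For $n\ge n_0$ and $q\in\{\frac13,\frac12\}$, put $\tau=2^{-n}$, $r=\tau^q$ and $N_n=\lfloor n^{-3}2^n\rfloor$. To each pair $(n,q)$ we assign $N_n$ cylinders
\[
B(x',r)\times(t',t'+\tau)\subset\Omega\times(0,T/2)
\]
in such a way that, over all pairs, the balls are pairwise disjoint and the time intervals are pairwise disjoint. This is possible for large $n_0$. Indeed, the intervals have total length at most $2\sum_{n\ge n_0}n^{-3}$. Also, a fixed cube in $\Omega$ contains disjoint slabs of thickness $n^{-2}$, one for each pair, and such a slab holds at least $cn^{-2}r^{-3}\ge cn^{-2}2^n$ disjoint balls of radius $r$.

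Summing over all cylinders, define
\[
\lb(x,t)=-\varepsilon\sum\tau r^{-1/2}\,\chi\Big(\frac{t-t'}\tau\Big)\,\psi\Big(\frac{x-x'}r\Big),\qquad\ub=\Proj(-\lb/\gamma) .
\]
At each time at most one term is nonzero. By scaling, $|\lb'(t)|_1\le C\varepsilon$ and $|\lb(t)|_3\le C\varepsilon\tau r^{-2}\le C\varepsilon$. We fix $\varepsilon\le\gamma b_1$ so small that Lemma \ref{inverse} applies.

Fix $q$. For small $\kappa$, let $n$ be the least integer with $\tau^{(3-q)/2}\le\kappa$, and put $h=\tau r^{-1/2}=\tau^{1-q/2}$. Then $\kappa$ is comparable to $h\tau^{1/2}$. For a cylinder belonging to $(n,q)$ and $x\in B(x',r/2)$, we have
\[
\ub(x,t)=-\frac1\gamma\lb(x,t)=\frac{\varepsilon h}\gamma\chi\Big(\frac{t-t'}\tau\Big)e_1\qquad\text{for all }t .
\]
So $n_{\ub}(x)\le C\kappa$, and Theorem \ref{main}(1) gives $n_{u_\kappa}(x)\le C_1\kappa$. The factor in \eqref{shrink} therefore satisfies $\theta(x)\le C_1/(\gamma C_1+1)=1/\gamma-c_1$ with $c_1>0$. By \eqref{tilde},
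\[
\ub_1-u_{\kappa,1}\ge\frac1\gamma|\lb_1|-\Big(\frac1\gamma-c_1\Big)\big(|\lb_1|+C\kappa\big)\ge c_1\varepsilon h\,\chi\Big(\frac{t-t'}\tau\Big)-C\kappa .
\]
Since $\kappa/h\to0$, the right-hand side is at least $ch$ where $\chi\ge\frac12$. The points so obtained form a set of measure at least $cN_n\tau r^3\ge cn^{-3}\tau^{3q}$. Consequently
\[
\|u_\kappa-\ub\|_p\ge cn^{-3/p}\tau^{1-q/2+3q/p}\ge c|\log\kappa|^{-3/p}\kappa^{(2-q+6q/p)/(3-q)} .
\]
The last exponent equals $\frac58+\frac3{4p}$ for $q=\frac13$ and $\frac35+\frac6{5p}$ for $q=\frac12$.
\end{proof}

\section{Stability for a small or vanishing Tikhonov parameter}

For a stationary point $\ub$ of $(\mathbf{P}_0)$ and $\eta=\lb+\gamma\ub$, let
\[
m(s)=\sum_{i=1}^3\big|\{(x,t)\in Q:|\eta_i(x,t)|\le s\}\big| .
\]
The proof of the following upper bound splits $Q$ according to the size of $\eta$, a device familiar from the analysis of Tikhonov regularization \cite{vD,PW,WW}.

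\begin{theorem}\label{uniform}
Let $\gamma\ge0$ and let $\ub$ be a stationary point of $(\mathbf{P}_0)$ satisfying $(\mathbf{G})$. Suppose that some $\overline\zeta\in\partial j(\ub)$ satisfies $\|\overline\zeta\|_\infty\le\ell$, where $\ell>0$. Then, for $\kappa>0$ and $1\le p\le2$, every stationary point $u_\kappa\in\N$ of $(\mathbf{P}_\kappa)$ satisfies
\[
\|u_\kappa-\ub\|_p\le\frac{C\kappa}{\kappa+\gamma}\,m(2\Lambda\ell\kappa)^{1/p},\qquad
\|y_\kappa-\yb\|_{L^2(V)}^2\le\frac{C\kappa^2}{\kappa+\gamma}\,m(2\Lambda\ell\kappa) .
\]
The constant $C$ depends only on the data, $\mu$ and $\ell$.
\end{theorem}

A bounded subgradient always exists for $j_1$ and $j_2$. For $j_3$ it exists, for instance, when $n_{\ub}$ is bounded away from zero.

\begin{proof}
Let $v=u_\kappa-\ub$ and $s=2\Lambda\ell\kappa$. Write $\|v\|_1=I_0+I_1$, where
\[
I_0=\sum_i\iint_{\{|\eta_i|\le s\}}|v_i|\,dxdt .
\]
We have $\J'(\ub)v\ge sI_1$ and $j(\ub)-j(u_\kappa)\le\ell\|v\|_1$. So \eqref{basic} gives
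\begin{equation}\label{split}
\frac s2I_1+\gamma\|v\|_2^2+Z(v)^2\le\frac s2I_0 .
\end{equation}
Put $d_1=\max_i(b_i-a_i)$ and $\vartheta=\min\{d_1,s/(2\gamma)\}$, with $\vartheta=d_1$ if $\gamma=0$. Clearly $I_0\le d_1m(s)$. Also $\gamma I_0^2\le\gamma m(s)\|v\|_2^2\le\frac s2m(s)I_0$. Hence $I_0\le\vartheta m(s)$. From \eqref{split} and $\|v\|_2^2\le d_1\|v\|_1$ we now get
\[
\|v\|_1\le2\vartheta m(s),\qquad\|v\|_2^2\le2\vartheta I_0\le2\vartheta^2m(s),\qquad Z(v)^2\le\frac s2\vartheta m(s) .
\]
Since $\vartheta\le C\kappa/(\kappa+\gamma)$, H\"older's inequality and \eqref{dy} finish the proof.
\end{proof}

A control $\ub$ is called \emph{bang-bang} if $\ub_i\in\{a_i,b_i\}$ a.e.\ for $i=1,2,3$. The following lower bound needs no second-order condition.

\begin{theorem}\label{lower}
Assume $a_i<0<b_i$ for $i=1,2,3$, and let $j\in\{j_1,j_2,j_3\}$. There are $c,s_0>0$, depending only on the data, such that
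\[
\|u-\ub\|_1\ge c\,(\kappa+\gamma)\,|\log(\kappa+\gamma)|^{1/2}
\]
whenever $\kappa>0$, $\gamma\ge0$, $\kappa+\gamma\le s_0$, $u$ is a stationary point of $(\mathbf{P}_\kappa)$ and $\ub$ is bang-bang.
\end{theorem}

We first prove the geometric fact on which this rests.

\begin{lemma}\label{nodal}
For every $R>0$ there are $c,s_1>0$ such that every $w\in V\cap H^3(\Omega)^3$ with $\|w\|_{H^3}\le R$ satisfies
\[
\sum_{i=1}^3\big|\{x\in\Omega:|w_i(x)|\le s\}\big|\ge c\,s\,|\log s|^{1/2}\qquad\text{for }0<s\le s_1 .
\]
\end{lemma}

\begin{proof}
All constants below depend only on $\Omega$ and $R$. Note that $w\in C^1(\overline\Omega)^3$.

\textbf{Step 1: a normal derivative is nonnegative on one large set and nonpositive on another.} Let $\Gamma$ be a connected component of $\partial\Omega$, with unit normal $\mathbf n$, and let $f=\partial_{\mathbf n}w$ on $\Gamma$. Since $w=0$ on $\Gamma$, we have $\nabla w_i=f_i\mathbf n$ there, and so $f\cdot\mathbf n=\nabla\cdot w=0$.

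For $\epsilon\in\{-1,1\}^3$, let $\Gamma^\epsilon$ be the relatively open subset of $\Gamma$ on which the three numbers $\epsilon_i\mathbf n_i$ are all positive or all negative. It is nonempty, since it contains the points at which $\epsilon\cdot x$ is maximal on $\Gamma$. Choose $\epsilon$ so that each of the sets $\{\epsilon_if_i\ge0\}$ has at least half the area of $\Gamma$. At each point of $\Gamma^\epsilon$, the identity $\sum_i(\epsilon_if_i)(\epsilon_i\mathbf n_i)=0$ forces $\epsilon_if_i\le0$ for some $i$. Hence there is an index $i$ for which both closed sets
\[
E^\pm=\{x\in\Gamma:\pm f_i(x)\ge0\}
\]
have area at least $c_0=\frac13\min_\epsilon\operatorname{area}(\Gamma^\epsilon)$. Their union is $\Gamma$.

\textbf{Step 2: $f_i$ has zeros on many coordinate lines.} Cover $\Gamma$ by relatively open patches $\Gamma_1,\dots,\Gamma_N$ of the following kind. After a rigid motion of the variable $x$, the patch is the graph of a function $\phi\in C^3([0,L]^2)$ over $(0,L)^2$, and $\Phi(\xi,d)=(\xi,\phi(\xi)+d)$ maps $(0,L)^3$ into $\Omega$. Choose $c_1>0$ such that $Nc_1\le c_0$ and each nonempty set $\Gamma_l\cap\Gamma_{l'}$, including the case $l=l'$, has area at least $2c_1$.

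In some patch both $E^+$ and $E^-$ have area at least $c_1$. Otherwise, in each patch exactly one of them has area less than $c_1$, and it is the same one in overlapping patches. By connectedness, that set has total area less than $Nc_1\le c_0$, contrary to Step 1.

Identify such a patch with $(0,L)^2$. Both sets then have Lebesgue measure at least $c_2>0$. Call a horizontal or vertical segment across the square \emph{mixed} if it meets both $E^+$ and $E^-$. By continuity, $f_i$ has a zero on every mixed segment. Suppose that the heights of the mixed horizontal segments form a set of measure less than $c_2/L$. Then some horizontal segment lies entirely in $E^+$ and another entirely in $E^-$, so every vertical segment is mixed. After exchanging $\xi_1$ and $\xi_2$ if necessary, we find that $f_i(\cdot,\xi_2)$ has a zero for all $\xi_2$ in a set of measure at least $c_2/L$.

\textbf{Step 3: an estimate on two-dimensional slices.} The function $\tilde w=w_i\circ\Phi$ is bounded in $H^3((0,L)^3)$. It vanishes for $d=0$, and $\partial_d\tilde w(\xi,0)=0$ wherever $f_i(\xi)=0$. By Fubini's theorem and Chebyshev's inequality, there is a set of $\xi_2$ of measure at least $c_2/(2L)$ for which $G=\partial_d\tilde w(\cdot,\xi_2,\cdot)$ satisfies
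\[
\|G\|_{H^2((0,L)^2)}\le C,\qquad G(\xi_1^0,0)=0\ \text{ for some }\xi_1^0\in(0,L) .
\]
We use the limiting Sobolev inequality of Brezis and Wainger \cite{BW} in the form
\[
|G(P)-G(P')|\le C\|G\|_{H^2}\,r|\log r|^{1/2}\qquad\text{for }|P-P'|\le2r\le\tfrac12 .
\]
It follows by extending $G$ to $\mathbb{R}^2$ and applying the Cauchy--Schwarz inequality to its Fourier integral, because $\int_{\mathbb{R}^2}\min\{1,r^2|k|^2\}(1+|k|^2)^{-2}\,dk\le Cr^2|\log r|$.

Let $r_0=\min\{L/2,1/4\}$ and $r=|\xi_1-\xi_1^0|$. On at least one side of $\xi_1^0$, the variable $r$ runs through all of $(0,r_0)$. Integrating in $d$, we obtain
\[
|\tilde w(\xi,d)|\le C_2\,d\,r|\log r|^{1/2}\qquad\text{for }0<d<r<r_0 .
\]
If $s$ is small and $s^{1/4}<r<r_0$, then $s/(C_2r|\log r|^{1/2})<r$. So the part of the slice on which $|\tilde w|\le s$ has area at least
\[
\frac s{C_2}\int_{s^{1/4}}^{r_0}\frac{dr}{r|\log r|^{1/2}}=\frac s{C_2}\Big(|\log s|^{1/2}-2|\log r_0|^{1/2}\Big)\ge cs|\log s|^{1/2} .
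\]
Since $\Phi$ preserves volume, integration in $\xi_2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $d_0=\min_i\min\{-a_i,b_i\}>0$, so that $|\ub_i|\ge d_0$ a.e. If $\|u(t)\|_{L^1(\Omega)^3}<d_0|\Omega|$ on a set of times of measure at least $T/4$, then $\|u-\ub\|_1\ge d_0|\Omega|T/2$ and the assertion holds. Otherwise, since the adjoint states are bounded in $L^2(V_3)$, there are $R$, depending only on the data, and a set $I\subset(0,T)$ of measure at least $T/2$ such that
\[
\|u(t)\|_{L^1(\Omega)^3}\ge d_0|\Omega|\quad\text{and}\quad\|\lambda_u(t)\|_{H^3}\le R\qquad\text{for }t\in I .
\]
By Lemma \ref{lemfoc}(1) and (2), there is $c_3>0$ such that, a.e.\ in $\Omega\times I$, the inequality $|u_i|\ge d_0/2$ implies $|\lambda_{u,i}|>c_3(\kappa+\gamma)$. Therefore
\[
\|u-\ub\|_1\ge\frac{d_0}2\int_I\sum_i\big|\{x\in\Omega:|\lambda_{u,i}(x,t)|\le c_3(\kappa+\gamma)\}\big|\,dt,
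\]
and Lemma \ref{nodal} gives the result.
\end{proof}

\begin{corollary}\label{cor}
Let $\gamma=0$, $a_i<0<b_i$ and $j\in\{j_1,j_2,j_3\}$. Let $\ub$ be a stationary point of $(\mathbf{P}_0)$ satisfying $(\mathbf{G})$ and $m(0)=0$. Then, for small $\kappa>0$, every stationary point $u_\kappa\in\N$ of $(\mathbf{P}_\kappa)$ satisfies
\[
c\,\kappa|\log\kappa|^{1/2}\le\|u_\kappa-\ub\|_1\le C\,m(C\kappa) .
\]
If $m(s)\le Cs^\theta$ for some $\theta\in(0,1)$, then $\|u_\kappa-\ub\|_1\le C\kappa^\theta$ and $\|y_\kappa-\yb\|_{L^2(V)}\le C\kappa^{(1+\theta)/2}$.
\end{corollary}

\begin{proof}
Since $m(0)=0$, inequality \eqref{VI} shows that $\ub$ is bang-bang. In particular $n_{\ub}$ is bounded away from zero, so Theorems \ref{uniform} and \ref{lower} apply to all three functionals.
\end{proof}

The following example shows that these hypotheses can be met and that the upper bound $m(C\kappa)$ is attained.

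\begin{example}\label{ball}
Let $\Omega$ be the unit ball, $\gamma=0$, $a_i<0<b_i$ and $j=j_1$. Let $k$ be the first positive root of $\tan k=k$, and put
\[
w(x)=\frac{\sin kr-kr\cos kr}{r^3}\,(x_3-x_2,\ x_1-x_3,\ x_2-x_1),\qquad r=|x| .
\]
This field is smooth and divergence-free, vanishes on $\partial\Omega$, and satisfies $-\Delta w=k^2w$. Hence $w\in V_3$. Its radial factor is positive on $[0,1)$ and has a simple zero at $r=1$. Take $\lb=\varepsilon(T-t)w$, and let $\ub_i=a_i$ where $\lb_i>0$ and $\ub_i=b_i$ elsewhere. For small $\varepsilon$, Lemma \ref{inverse} provides a target for which $\ub$ is stationary and satisfies $(\mathbf{G})$. We claim that, for small $\kappa$,
\[
c\,\kappa|\log\kappa|^2\le\|u_\kappa-\ub\|_1\le C\kappa|\log\kappa|^2 .
\]

Put $h=(x_3-x_2)/(\sqrt2\,r)\in[-1,1]$. Then $|\lb_1|$ is comparable to $(T-t)r(1-r)|h|$, and the volume element is $2\pi r^2\,dr\,dh\,dt$. The other components are analogous. Integration gives $m(s)\le Cs|\log s|^2$ for small $s$, and the upper bound follows from Corollary \ref{cor}.

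For the lower bound, \eqref{basic} gives $Z(u_\kappa-\ub)\le C\kappa^{1/2}$. By \eqref{dl} and the boundary condition, $|\lambda_\kappa-\lb|\le C\kappa^{1/4}(1-r)$. So if $T-t\ge\kappa^{1/8}$ and $|h|\ge\kappa^{1/8}$, then
\[
|\lambda_{\kappa,1}|\le C_3(1-r)(T-t)|h| .
\]
If in addition $1-r<\kappa/(C_3(T-t)|h|)$, then $u_{\kappa,1}=0$ by Lemma \ref{lemfoc}(1). These points form a set of measure at least $c\kappa|\log\kappa|^2$, and $|u_{\kappa,1}-\ub_1|\ge d_0$ on it.
\end{example}

\begin{remark}
For $\gamma=0$, Lemma \ref{nodal} applied to $\lb(t)$ gives $m(s)\ge cs|\log s|^{1/2}$ for small $s$, at every stationary point of $(\mathbf{P}_0)$. Thus the condition $m(s)\le Cs$ is never satisfied. Example \ref{ball} shows that the lower bound of Corollary \ref{cor} is optimal up to the power of the logarithm. We do not know whether the power $1/2$ is the best possible.
\end{remark}

\end{document}
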